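\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\rank}{rank}

\title{On the optimal Gevrey regularity of value functions\\ in quickest detection problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under H\"ormander's condition, a continuous value function of a degenerate testing or detection problem is smooth in its continuation region. We determine how much more is true when the drift of a Brownian motion changes once, to one of $n$ distinct values, the discount rate is constant and the running payoff is analytic. If the drifts are collinear, the value function is Gevrey of order $2$, however many Lie brackets are needed. For arbitrary drifts it is Gevrey of order $(n+5)/2$. We show that, within the class of smooth stopping payoffs, the first order is optimal for every $n\ge2$ and the second is attained with two observation channels for every $n\ge6$. The lower bound $2$ holds in every degenerate model satisfying H\"ormander's condition. Both upper bounds fail if a second change is allowed: for odd $n\ge5$ we give examples of order at least $(n+1)/2$ with one channel and at least $n+1$ with two.
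\end{abstract}

\section{Introduction}

We study the regularity, beyond $C^\infty$, of optimal stopping problems under partial information. An observer sees the $k$-dimensional process
\begin{equation}\label{obs}
dX_t=\lambda_{\theta_t}\,dt+dW_t,
\end{equation}
where $\theta$ is a hidden Markov chain on $\{0,\dots,n\}$ with generator $Q$, the Brownian motion $W$ is independent of $\theta$, and the drifts $\lambda_0,\dots,\lambda_n\in\R^k$ are distinct. The main example is the \emph{single-change model}, in which $\theta$ jumps once from $0$ to one of the other states and stays there. For $n=1$ this is Shiryaev's disorder problem \cite{Sh}. Larger $n$ describes a change of unknown size \cite{EV}, or a change in an unknown set of coordinates \cite{EMP}.

When $k<n$, the generator of the posterior distribution is nowhere elliptic. Bayraktar and Wang \cite[Theorem 4.8]{BW} give a condition on $Q$ and the drifts that implies H\"ormander's condition \cite{Ho}; it covers all single-change models. Using \cite{Pe}, they deduce that a continuous value function is $C^\infty$ in the continuation region \cite[Theorem 5.6]{BW}. The coefficients of the generator are rational, so in the elliptic case the value function would be real-analytic there whenever the discount rate and running payoff are. We ask how much of this survives in the degenerate case. The natural scale is that of the Gevrey classes $G^\sigma$, which grow with $\sigma$ and start from the analytic class $G^1$.

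The general theorem of Derridj and Zuily \cite{DZ} gives a Gevrey order that grows with the length of the brackets in H\"ormander's condition. For sums of squares the order is the bracket length. The operators of Baouendi and Goulaouic \cite{BG} show that this cannot be improved in general. Christ \cite{Ch} found sums of squares with smaller optimal orders, including a family for which the order remains $2$. For the kinetic Fokker--Planck operator, where one bracket suffices, order $3$ is proved in \cite{CLX}. In the single-change model with $k=1$, brackets of weighted length $n+2$ can be necessary (Remark \ref{brackets}). We know of no earlier sharp Gevrey result for these filters.

Our first contribution is a pair of upper bounds for the single-change model, with constant discount rate and analytic running payoff. Theorem \ref{thm_line} gives order $2$ for collinear drifts, independently of $n$. Theorem \ref{thm_general} gives order $(n+5)/2$ for arbitrary drifts.

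Our second contribution is a set of lower bounds, each realized by a stopping problem with a smooth stopping payoff and no running payoff. Theorem \ref{thm_two} shows that no degenerate model satisfying H\"ormander's condition does better than order $2$. In particular, $C^\infty$ can never be replaced by analyticity in \cite[Theorem 5.6]{BW}. Theorem \ref{thm_sharp} shows that $(n+5)/2$ is attained with $k=2$ for every $n\ge6$. Its example has only one drift off a line, so moving a single drift raises the optimal order from $2$ to $(n+5)/2$. Theorem \ref{thm_transient} shows that neither upper bound extends to all models covered by \cite[Theorem 4.8]{BW}.

The proofs rest on one observation. In suitable variables, the single-change filter is a Brownian particle transported by a shear flow whose profile solves the heat equation. In one space dimension, such a profile can have degenerate critical points only at exceptional times, a fact going back to Sturm (see \cite{An}). The relation between dissipation in shear flows and Gevrey smoothing appears in \cite{BCZ}, and probabilistic treatments are given in \cite{GLM,Vi}. Time-dependent shears with nondegenerate, slowly moving critical points are studied in \cite{CH}. Here we need interior estimates with arbitrary boundary data, and we must allow critical points to collide. These collisions produce the exponent $(n+5)/2$.

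Section \ref{sec_form} sets up the problem, and Section \ref{sec_change} introduces the shear flow. The upper bounds are proved in Section \ref{sec_upper} and the lower bounds in Section \ref{sec_lower}. Section \ref{sec_ex} contains two examples.

\section{Problem formulation}\label{sec_form}

We follow the notation of \cite{BW}. The posterior $\Pi$ of $\theta$ takes values in the simplex $P_{n+1}$. We identify the interior $\mathring P_{n+1}$ with $(0,\infty)^n$ through the analytic coordinates $\phi_i=\pi_i/\pi_0$, and write $\Phi$ for the posterior in these coordinates. Put
\[
a_i=\lambda_i-\lambda_0,\qquad A=(a_1,\dots,a_n),\qquad \phi_0=1,\qquad y=\sum_{i=0}^n\phi_i,\qquad \bar a=\frac1y\sum_{i=1}^na_i\phi_i .
\]
The drifts are collinear exactly when $\rank A=1$. By \cite[Sections 3 and 4]{BW}, the generator of $\Phi$ is
\[
\calL=\frac12\sum_{l=1}^kD_l^2+Y+\sum_{l=1}^k\bar a_lD_l,
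\]
where
\[
D_l=\sum_{i=1}^na_{il}\phi_i\partial_{\phi_i},\qquad
Y=\sum_{j=1}^n\Big(\sum_{i=0}^n(q_{ij}-q_{i0}\phi_j)\phi_i-\frac12|a_j|^2\phi_j\Big)\partial_{\phi_j}.
\]
Thus $df(\Phi_t)=\calL f\,dt+\sum_lD_lf\,d\tilde W^l_t$, where $\tilde W$ is the innovation Brownian motion.

For a constant $r\ge0$, consider
\begin{equation}\label{value}
V(\pi)=\sup_\tau\E_\pi\Big[e^{-r\tau}g(\Pi_\tau)+\int_0^\tau e^{-rt}h(\Pi_t)\,dt\Big],\qquad \C=\{V>g\}\cap\mathring P_{n+1}.
\end{equation}
As in \cite[Section 5]{BW}, we assume that $g$ and $h$ are continuous and that $V$ is finite and continuous in $\mathring P_{n+1}$. Then $V$ is a distributional solution in $\C$ of
\begin{equation}\label{pde}
(r-\calL)u=h .
\end{equation}

A smooth function $u$ belongs to $G^\sigma(U)$ if, on each compact subset of $U$, there is a $C$ such that $|\partial^\alpha u|\le C^{|\alpha|+1}(|\alpha|!)^\sigma$ for all $\alpha$. We say that a model has \emph{order at least $\sigma_1$} if the following holds for $h=0$ and every $r>0$. There is a payoff $g\in C(P_{n+1})\cap C^\infty(\mathring P_{n+1})$ for which $V$ belongs to the same space, but $V\notin G^\sigma(\C)$ for every $\sigma<\sigma_1$.

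In the single-change model, $q_{0i}=q_i>0$ for $1\le i\le n$, and all other off-diagonal rates vanish. With $\kappa=\sum_iq_i$ and $d_i=\kappa-\frac12|a_i|^2$, we then have
\[
Y=\sum_{i=1}^n(q_i+d_i\phi_i)\partial_{\phi_i}.
\]
Bracketing $Y$ repeatedly with the $D_l$ gives the fields $\sum_iq_iP(a_i)\partial_{\phi_i}$ for all polynomials $P$ with $P(0)=0$. These span $\R^n$, so solutions of \eqref{pde} are smooth wherever $h$ is. This is a special case of \cite[Theorem 4.8]{BW}.

Below, $B$ is a standard Brownian motion, and $c,C$ are positive constants that may change from line to line.

\section{A change of coordinates}\label{sec_change}

Consider the single-change model, and put $\calA=\frac12\sum_lD_l^2+Y$ and $\rho=r+\kappa$. Since $\calA y=\kappa y$ and $D_ly=\bar a_ly$,
\begin{equation}\label{gauge}
y\,(r-\calL)u=(\rho-\calA)(yu).
\end{equation}
Define $\Gamma_i(t,x,z)=e^{a_i\cdot x+d_it}z_i$ and $b_i(t,x)=q_ie^{-a_i\cdot x-d_it}$. The chain rule gives
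\[
(\calA w)\circ\Gamma=\big(\partial_t+\tfrac12\Delta_x+b(t,x)\cdot\nabla_z\big)(w\circ\Gamma).
\]
Hence the diffusion with generator $\calA$ started at $\phi$ is
\begin{equation}\label{hat}
\hat\Phi_t=\Gamma(t,B_t,\phi+Z_t),\qquad Z_t=\int_0^tb(s,B_s)\,ds .
\end{equation}
For $\eta\in\R^n$ we have
\[
\eta\cdot b=e^{-\kappa t}\beta_\eta,\qquad \beta_\eta(t,x)=\sum_{i=1}^n\eta_iq_ie^{-a_i\cdot x+|a_i|^2t/2},\qquad \partial_t\beta_\eta=\tfrac12\Delta\beta_\eta .
\]
The function $\beta_\eta$ is nonconstant when $\eta\ne0$, because $a_1,\dots,a_n$ are distinct and nonzero.

A Fourier transform in $z$ leads to equations of the form
\begin{equation}\label{mode}
\partial_tf+\tfrac12\Delta f+ivf=0
\end{equation}
with a real smooth potential $v$. For $0<R\le1$, let $S_R=[0,R)\times\{|x|<R\}$ and
\[
\calE_R(v)=\sup\big\{|f(0,0)|:\ f\text{ is a smooth solution of \eqref{mode} in }S_R,\ |f|\le1\big\}.
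\]
This quantity is nonincreasing in $R$. It does not change when a function of $t$ is added to $v$, since that only multiplies $f$ by a phase. If $\tau$ is the exit time of $(t,B_t)$ from $S_R$, the Feynman--Kac formula and interior parabolic regularity give, for bounded Borel $H$,
\begin{equation}\label{FK}
\Big|\E\Big[e^{i\int_0^\tau v(s,B_s)ds}H(\tau,B_\tau)\Big]\Big|\le\calE_R(v)\sup|H| .
\end{equation}

\begin{lemma}\label{reduction}
Suppose that for each $R$ there are $c,C>0$ such that
\begin{equation}\label{decay}
\calE_R(\eta\cdot b)\le Ce^{-c|\eta|^{1/\sigma_0}},\qquad\eta\in\R^n .
\end{equation}
If $\sigma\ge\sigma_0$ and $h\in G^\sigma(U)$, then every solution of \eqref{pde} in $U$ belongs to $G^\sigma(U)$.
\end{lemma}

\begin{proof}
Fix $\phi^*\in U$ and put $w=yu$. For small $R$ and $\phi$ near $\phi^*$, the process \eqref{hat} stays in a small neighborhood of $\phi^*$ until time $\tau$. By \eqref{gauge} and It\^o's formula,
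\[
w(\phi)=\E\big[e^{-\rho\tau}(w\circ\Gamma)(\tau,B_\tau,\phi+Z_\tau)\big]+\E\int_0^\tau e^{-\rho t}(yh)(\hat\Phi_t)\,dt .
\]
The second term is in $G^\sigma$, because $\hat\Phi_t$ is affine in $\phi$ with bounded coefficients. In the first term we may multiply $w\circ\Gamma$ by a smooth cutoff in $z$ without changing its value. Fourier inversion in $z$ then writes this term as
\[
\int_{\R^n}e^{i\eta\cdot\phi}\,\E\big[e^{i\eta\cdot Z_\tau}H_\eta(\tau,B_\tau)\big]\,d\eta,
\]
with $H_\eta$ uniformly bounded. By \eqref{FK} and \eqref{decay}, its derivatives of order $N$ are at most $C\int|\eta|^Ne^{-c|\eta|^{1/\sigma_0}}d\eta\le C^{N+1}(N!)^{\sigma_0}$.
\end{proof}

\section{Gevrey regularity in the single-change model}\label{sec_upper}

We call $\beta$ \emph{caloric} if it is entire, real on $\R^{1+k}$, and satisfies $\partial_t\beta=\pm\frac12\Delta\beta$. The minus sign will be needed in Section \ref{sec_lower}. A caloric function that is constant in $x$ at one time is constant, since all its time derivatives vanish at that time.

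A sequence of potentials $v_j=\Lambda_je^{-\kappa_jt}\beta_j$ is \emph{admissible} if $\Lambda_j\to\infty$, the real numbers $\kappa_j$ are bounded, and the $\beta_j$ are caloric with a common sign and converge locally uniformly on $\mathbb C^{1+k}$ to a nonconstant $\beta$.

If \eqref{decay} fails, there are $\eta_j$ with $\Lambda_j=|\eta_j|\to\infty$, with $\eta_j/\Lambda_j$ convergent, and with $\calE_R(\eta_j\cdot b)\ge\exp(-\Lambda_j^{1/\sigma_0}/j)$. The sequence $\eta_j\cdot b$ is admissible. It is therefore enough to prove the decay along a subsequence of each such admissible sequence, with constants that may depend on the sequence.

\begin{lemma}\label{contraction}
Let $(v_j)$ be admissible, $N\ge1$ and $c_0>0$. There is a $\vartheta<1$ such that the following holds for all large $j$. If $(t_0,x_0)\in S_1$, $0<\ell\le1$ and
\begin{equation}\label{osc}
\max_{1\le|\alpha|\le N}\Lambda_j\ell^{2+|\alpha|}|\partial_x^\alpha\beta_j(t_0,x_0)|\ge c_0,
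\end{equation}
then every solution of \eqref{mode} with potential $v_j$ on $[t_0,t_0+\ell^2]\times\{|x-x_0|\le\ell\}$ satisfies $|f(t_0,x_0)|\le\vartheta\max|f|$.
\end{lemma}

\begin{proof}
By compactness, we may increase $N$ so that $\max_{1\le|\alpha|\le N}|\partial_x^\alpha\beta_j|\ge c$ on $S_1$ for large $j$. We may then decrease $\ell$ until equality holds in \eqref{osc}. This gives $\Lambda_j\ell^{N+2}\le C$, so $\ell\to0$.

Suppose that the conclusion fails along a sequence with $\vartheta\to1$. After rescaling and removing a phase, the potential becomes
\[
\tilde v_j(s,x)=\ell^2\big[v_j(t_0+\ell^2s,x_0+\ell x)-v_j(t_0+\ell^2s,x_0)\big].
\]
Expand $\beta_j$ in its Taylor series, giving $s$ degree $2$, and use the heat equation to replace time derivatives by space derivatives. The terms of degree at most $N$ have bounded coefficients, by the equality in \eqref{osc}. The remaining terms contribute $O(\Lambda_j\ell^{N+3})=O(\ell)$. A subsequence of $\tilde v_j$ thus converges smoothly to a polynomial $\tilde v$, and $\tilde v(0,\cdot)$ is nonconstant by \eqref{osc}.

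By interior estimates, the normalized solutions converge along a subsequence to a solution $f$ in $S_1$ with potential $\tilde v$ and $|f|\le1=|f(0,0)|$. Since $(\partial_s+\frac12\Delta)|f|^2=|\nabla f|^2$, the strong maximum principle gives $|f|\equiv1$ and $\nabla f\equiv0$. Then $\tilde v=i\partial_sf/f$ does not depend on $x$, a contradiction.
\end{proof}

The next lemma is a simple case of Sturm's theory \cite{An}.

\begin{lemma}\label{sturm}
Let $k=1$ and let $\gamma\not\equiv0$ be caloric. Then $\{\gamma=\partial_x\gamma=0\}\subset\R^2$ is countable. It is finite if $\gamma$ is a polynomial.
\end{lemma}

\begin{proof}
Every zero has finite order in $x$. Near a zero of exact order $m\ge2$, the set $\{\partial_x^{m-1}\gamma=0\}$ is a curve $x=x(t)$. Along it,
\[
\frac{d}{dt}\partial_x^{m-2}\gamma(t,x(t))=\pm\tfrac12\partial_x^m\gamma\ne0 .
\]
Hence the zeros of exact order $m$ form a discrete set. For the last claim, note that a countable real algebraic set is finite.
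\end{proof}

\subsection{The collinear case}

\begin{proposition}\label{prop_line}
Let $k=1$, let $(v_j)$ be admissible, and fix $R$. There is a $c>0$ such that $\calE_R(v_j)\le e^{-c\sqrt{\Lambda_j}}$ for all large $j$.
\end{proposition}

\begin{proof}
Call a point of $S_R$ \emph{good} if it has a relative neighborhood on which $|f|\le e^{-c\sqrt{\Lambda_j}}$, for some $c>0$, all large $j$ and all solutions with $|f|\le1$. We show that every point $(t_0,x_0)$ is good.

\emph{Step 1: $\partial_x\beta(t_0,x_0)\ne0$.} Conjugating the equation if necessary, assume that this derivative is positive. Choose a small $\varepsilon>0$ such that $\operatorname{Re}\partial_xv_j\ge c_0\Lambda_j$ for real $|t-t_0|\le4\varepsilon$ and complex $|x-x_0|\le4\varepsilon$. We also require the real points of this set with $t\ge0$ to lie in $S_R$.

Put $\delta=\Lambda_j^{-1/2}$. On $[0,\delta]$ write $B_s=\tilde B_s+\xi\psi(s)$, where $\psi$ is the tent function with $\psi(0)=\psi(\delta)=0$ and $\psi(\delta/2)=1$, and $\xi=B_{\delta/2}-\frac12B_\delta$. Then $\xi\sim N(0,\delta/4)$ is independent of $\tilde B$. The event $\Omega_0=\{|\xi|\le\varepsilon,\ \max|\tilde B|\le\varepsilon\}$ has probability $1-O(e^{-c/\delta})$. For $(t,x)\in S_R$ within $\varepsilon$ of $(t_0,x_0)$, the Feynman--Kac formula gives
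\[
f(t,x)=\E\big[1_{\Omega_0}e^{i\Theta(\xi)}f(t+\delta,x+\tilde B_\delta)\big]+O(e^{-c/\delta}),
\]
where $\Theta(\zeta)=\int_0^\delta v_j(t+s,x+\tilde B_s+\zeta\psi(s))\,ds$.

Condition on $\tilde B$. For $\zeta=\zeta_1+i\zeta_2$ with $|\zeta_1|\le\varepsilon$ and $0\le\zeta_2\le\min(\varepsilon,c_0/8)$, we have $\operatorname{Im}\Theta(\zeta)\ge c_0\zeta_2/(2\delta)$. Therefore
\[
\big|e^{i\Theta(\zeta)-2\zeta^2/\delta}\big|\le\exp\big(-(2\zeta_1^2+c_0\zeta_2/4)/\delta\big).
\]
Move the Gaussian integral over $[-\varepsilon,\varepsilon]$ to the other three sides of this rectangle. It becomes $O(e^{-c/\delta})$, so the point is good.

\smallskip
In the remaining cases we use that $\partial_x\beta(t_0,\cdot)$ has isolated zeros. There are thus arbitrarily small rectangles $K=[t_-,t_+]\times[x_-,x_+]$, which are relative neighborhoods of $(t_0,x_0)$ in $S_R$, such that $\partial_x\beta\ne0$ on the sides $x=x_\pm$. By Step 1 and compactness, $|f|\le e^{-c\sqrt{\Lambda_j}}$ on a fixed neighborhood $O$ of these sides.

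\emph{Step 2: $\partial_x^2\beta(t_0,x_0)\ne0$.} Choose $K$ so that $\partial_x^2\beta\ne0$ on $K$. Lemma \ref{contraction} applies throughout $K$ with $\ell=\Lambda_j^{-1/4}$. It lets us move to a point where $|f|$ is at least $\vartheta^{-1}$ times as large, changing $x$ by at most $\ell$ and increasing $t$ by at most $\ell^2$. Start near $(t_0,x_0)$ and repeat. Either we enter $O$, or we make $c\sqrt{\Lambda_j}$ moves inside $K$. Both outcomes give the required bound at the starting point.

\emph{Step 3: an arbitrary point.} By Lemma \ref{sturm}, we can choose $t_+$ so that $\partial_x\beta(t_+,\cdot)$ has only simple zeros. The sides $x=x_\pm$ and $t=t_+$ of $K$ then consist of good points. Compactness and the maximum principle for $|f|^2$ show that $(t_0,x_0)$ is good.
\end{proof}

\begin{theorem}\label{thm_line}
Consider a single-change model with collinear drifts and constant $r\ge0$. If $\sigma\ge2$ and $h\in G^\sigma(U)$, then every distributional solution of \eqref{pde} in an open set $U\subset(0,\infty)^n$ belongs to $G^\sigma(U)$. In particular, $V\in G^2(\C)$ when $h$ is analytic.
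\end{theorem}

\begin{proof}
The operator $\calL$ depends on the drifts only through $A^TA$, so we may take $k=1$. Proposition \ref{prop_line} gives \eqref{decay} with $\sigma_0=2$, and Lemma \ref{reduction} applies.
\end{proof}

\subsection{The general case}

With a second channel, the particle can leave $S_R$ in a short time along a direction in which there is no shear. We therefore need to know how quickly a degenerate critical point is resolved.

\begin{lemma}\label{quant}
Let $k=1$, and let $\gamma_j\to\gamma$ be caloric functions with a common sign, converging locally uniformly on $\mathbb C^2$. Suppose that $\gamma(0,\cdot)$ has a zero of order $N$ at the origin, and let $\delta=\delta_j\downarrow0$. Then there are $c,\varepsilon>0$ and a nondegenerate closed interval $I\subset(0,1)$ such that, along a subsequence,
\[
|\gamma_j|+\sqrt\delta\,|\partial_x\gamma_j|\ge c\,\delta^{N/2}\qquad\text{on }\delta I\times[-\varepsilon,\varepsilon].
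\]
\end{lemma}

\begin{proof}
By Hurwitz's theorem, $\gamma_j(0,x)=g_j(x)\prod_{i=1}^N(x-z_{ij})$ on a complex disc $|x|\le2\varepsilon$, where $z_{ij}\to0$ and $g_j$ converges to a function without zeros. Given centers $x_j\in[-\varepsilon,\varepsilon]$, put
\[
M_j=\prod_{i=1}^N\big(\sqrt\delta+|x_j-z_{ij}|\big)\ge\delta^{N/2},\qquad
\tilde\gamma_j(s,x)=M_j^{-1}\gamma_j(\delta s,x_j+\sqrt\delta\,x).
\]
The factorization shows that a subsequence of $\tilde\gamma_j(0,\cdot)$ converges to a nonzero polynomial of degree at most $N$. Give $s$ degree $2$. The Taylor terms of $\tilde\gamma_j$ of degree above $N$ contribute $O(\sqrt\delta)$, and the others are determined by $\tilde\gamma_j(0,\cdot)$ through the heat equation. Hence $\tilde\gamma_j$ converges, with its derivatives, to a nonzero caloric polynomial. The limit is constant if $|x_j-\operatorname{Re}z_{ij}|/\sqrt\delta\to\infty$ for every $i$.

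Pass to a subsequence along which the limits $P_1,\dots,P_N$ for the centers $\operatorname{Re}z_{1j},\dots,\operatorname{Re}z_{Nj}$ exist. By Lemma \ref{sturm}, we can choose $I$ so that no $P_i(s,\cdot)$ has a multiple real zero for $s\in I$.

Suppose that $\delta^{-N/2}(|\gamma_j|+\sqrt\delta|\partial_x\gamma_j|)\to0$ at points $(\delta s_j,x_j)$ with $s_j\to s\in I$. Along a further subsequence there are two possibilities. If $x_j-\operatorname{Re}z_{ij}=O(\sqrt\delta)$ for some $i$, then $P_i(s,\cdot)$ has a multiple real zero. Otherwise the limit for the centers $x_j$ is a nonzero constant that vanishes at $(s,0)$. Both are impossible.
\end{proof}

Very degenerate points turn out to be one-dimensional. This follows from a classical fact of Cayley--Bacharach type (see \cite{EGH}), whose proof we include.

\begin{lemma}\label{CB}
Let $\mu\ne0$ be a signed measure with finite support $S\subset\R^k$ that annihilates all polynomials of degree less than $m$. Then $|S|\ge m+1$. If $S$ is not collinear, then $|S|\ge2m$.
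\end{lemma}

\begin{proof}
A product of $|S|-1$ affine functions can vanish at all points of $S$ but one. This proves the first claim.

We prove the second by induction, the case $m=1$ being clear. For any line $L$, multiply $\mu$ by an affine function that vanishes on $L$ and at no other point of $S$. The resulting measure has support $S\setminus L\ne\emptyset$ and annihilates polynomials of degree less than $m-1$. In particular, $|S\setminus L|\ge m$.

Now take $L$ through two points of $S$. If $S\setminus L$ is not collinear, induction gives $|S|\ge2(m-1)+2$. If $S\setminus L$ lies on a line $L'$, then $S\setminus L$ and $S\setminus L'$ are disjoint, and each has at least $m$ points.
\end{proof}

Let $m_0$ be the least integer such that every function on $\{a_0,\dots,a_n\}$ is the restriction of a polynomial of degree at most $m_0$.

\begin{theorem}\label{thm_general}
Consider any single-change model with constant $r\ge0$, and put
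\[
\sigma_0=\min\Big\{m_0+2,\ \frac{n+5}2\Big\}.
\]
If $\sigma\ge\sigma_0$ and $h\in G^\sigma(U)$, then every distributional solution of \eqref{pde} in $U$ belongs to $G^\sigma(U)$. In particular, $V\in G^{(n+5)/2}(\C)$ when $h$ is analytic.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_line}, we may assume that the drifts are not collinear. Let $v_j=\eta_j\cdot b=\Lambda_je^{-\kappa t}\beta_j$, where $\Lambda_j=|\eta_j|\to\infty$ and $\eta_j/\Lambda_j$ converges. Put $\delta=\Lambda_j^{-1/\sigma_0}$. We claim that, after decreasing $R$ and passing to a subsequence, there is a nondegenerate interval $I=[s_1,s_2]\subset(0,1)$ with
\begin{equation}\label{claim}
\max_{1\le|\alpha|\le n}\delta^{|\alpha|}|\partial_x^\alpha\beta_j|\ge c\,\delta^{\sigma_0-2}\qquad\text{on }\delta I\times\{|x|\le R\}.
\end{equation}

Given the claim, Lemma \ref{contraction} applies on this set with $\ell=\delta$. Starting from $t=\delta s_1$ and $|x|\le R/2$, we can apply it $c/\delta$ times, so $|f|\le e^{-c/\delta}$ there. Brownian motion leaves $\{|x|<R/2\}$ before time $\delta$ with probability $O(e^{-c/\delta})$. The Feynman--Kac formula now gives $\calE_R(v_j)\le Ce^{-c/\delta}$. This proves \eqref{decay}, and Lemma \ref{reduction} gives the theorem.

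To prove the claim, write the limit $\beta$ in the form
\[
\beta(0,x)-\beta(0,0)=\int e^{-a\cdot x}\mu(da),
\]
with $\mu\ne0$ carried by $\{a_0,\dots,a_n\}$. Let $m$ be the order of vanishing of this function at $x=0$. Then $\mu$ annihilates all polynomials of degree less than $m$, but not all those of degree $m$. Hence $1\le m\le m_0\le n$. If $m\le\sigma_0-2$, then \eqref{claim} follows by continuity.

Otherwise $m>\sigma_0-2=(n+1)/2$. By Lemma \ref{CB}, the support of $\mu$ lies on a line $L=a^\perp+\R e$, where $|e|=1$ and $a^\perp\cdot e=0$, and it has at least $m+1$ points. The number $m'$ of points $a_0,\dots,a_n$ off $L$ therefore satisfies $1\le m'\le n-m<m$.

For each of these $m'$ points, choose an affine function that vanishes there and is nonconstant on $L$. We can make one of them vanish at $a_0=0$. This is automatic if $0\notin L$, and if $0\in L$ we can take them all linear. Their product $P$ satisfies $P(0)=0$, and both $P$ and $P|_L$ have degree $m'$. It follows that
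\[
P(-\nabla_x)\beta_j(t,x)=e^{-a^\perp\cdot x+|a^\perp|^2t/2}\,\gamma_j(t,e\cdot x),
\]
where the $\gamma_j$ are caloric in one space variable. Their limit satisfies $\gamma(0,z)=\int P(a)e^{-(a\cdot e)z}\mu(da)$, which has a zero of exact order $m-m'$ at $z=0$.

Since $P$ has no constant term, Lemma \ref{quant} bounds the left side of \eqref{claim} from below by
\[
c\,\delta^{m'}\big(|\gamma_j|+\delta|\partial_z\gamma_j|\big)\ge c\,\delta^{m'+1/2+(m-m')/2}\ge c\,\delta^{(n+1)/2}.
\]
The last step uses $m+m'\le n$.
\end{proof}

\section{Lower bounds and optimality of the orders}\label{sec_lower}

We first show that any irregular local solution yields an irregular value function.

\begin{lemma}\label{realize}
Assume H\"ormander's condition on $(0,\infty)^n$. Suppose that for each $r>0$ there are open sets $U'\Subset U$ and a smooth real solution of $\calL u=ru$ in $U$ such that $u\notin G^\sigma(U')$ for all $\sigma<\sigma_1$. Then the model has order at least $\sigma_1$.
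\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$. Write $(r-\calL)(\chi u)=\zeta_1-\zeta_2$, with nonnegative $\zeta_i\in C_c^\infty(U\setminus\overline{U'})$, and put $V_i(\pi)=\E_\pi\int_0^\infty e^{-rt}\zeta_i(\Pi_t)\,dt$. These functions are continuous on $P_{n+1}$ by the Feller property, and smooth in the interior by hypoellipticity. It\^o's formula gives $\chi u=V_1-V_2$. The Gevrey classes are nested, so one of the two, say $V_1$, lies in no $G^\sigma(U')$ with $\sigma<\sigma_1$.

Let $g=V_1-\psi$, where $\psi\ge0$ is smooth and $\{\psi>0\}=U'$. The process $e^{-rt}V_1(\Pi_t)$ is a bounded supermartingale, and it is a martingale until $\Pi$ leaves $U'$. Hence $V=V_1$ and $\C=U'$.
\end{proof}

\subsection{A bound for every degenerate model}

We use the following result of Bony \cite[Section 5]{Bo}. Suppose that H\"ormander's condition holds, $r>0$, and the diffusion fields have no common zero. Then every point has arbitrarily small neighborhoods $U$ in which the Dirichlet problem for $\calL u=ru$, with any continuous boundary data, has a solution in $C(\overline U)\cap C^\infty(U)$. The condition on the diffusion fields holds here because $a_1\ne0$. For boundary data $\Psi^-=\max(-\Psi,0)$, It\^o's formula identifies the solution as
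\begin{equation}\label{barrier}
u(\phi)=\E_\phi\big[e^{-r\tau_U}\Psi^-(\Phi_{\tau_U})\big],
\end{equation}
where $\tau_U$ is the exit time from $U$.

We also use a consequence of Taylor's formula. If $u$ is in $G^\sigma$ near $\phi^*$, with $\sigma>1$, and all its derivatives vanish at $\phi^*$, then near that point
\begin{equation}\label{flat}
|u(\phi)|\le C\exp\big(-c|\phi-\phi^*|^{-1/(\sigma-1)}\big).
\end{equation}

\begin{theorem}\label{thm_two}
Let $Q$ be arbitrary. If $\rank A<n$ and H\"ormander's condition holds on $(0,\infty)^n$, then the model has order at least $2$. In particular, Theorem \ref{thm_line} is optimal for every $n\ge2$.
\end{theorem}

\begin{proof}
Choose $\xi\ne0$ with $A\xi=0$, and let $\Psi=\sum_i\xi_i\log\phi_i$. Then $D_l\Psi=0$ for all $l$, so H\"ormander's condition forces $Y\Psi\not\equiv0$. After changing the sign of $\Psi$ and adding a constant, we have $\Psi(\phi^*)=0$ and $0<Y\Psi\le C$ on a neighborhood $U$ of some $\phi^*$, chosen as in Bony's theorem. The process $\Psi(\Phi_t)$ increases until $\tau_U$. The function \eqref{barrier} therefore vanishes on $\{\Psi\ge0\}$, and all its derivatives vanish at $\phi^*$.

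If $\Psi(\phi)=-\delta$, then $\Psi(\Phi_t)\le-\delta/2$ until time $c\delta\wedge\tau_U$. In $U$, the process $\log\Phi^1_t-a_1\cdot\tilde W_t$ has a bounded derivative. Hence $\tau_U\le c\delta$ whenever $a_1\cdot\tilde W_{c\delta}$ exceeds a fixed constant. It follows that $u(\phi)\ge e^{-C/\delta}$. There are such points $\phi$ within $O(\delta)$ of $\phi^*$, so \eqref{flat} excludes every $\sigma<2$. Now apply Lemma \ref{realize}.
\end{proof}

\subsection{The single-change model with two channels}

Given $0=\alpha_0<\alpha_1<\dots<\alpha_p$, let $\mu_0=1,\mu_1,\dots,\mu_p$ be proportional to the divided-difference weights $\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. Then $\mu_i$ has sign $(-1)^i$, and
\begin{equation}\label{beta}
\beta(t,x)=\sum_{i=0}^p\mu_ie^{-\alpha_ix+\alpha_i^2t/2}\quad\text{satisfies}\quad\beta(0,x)=\mu_*x^p+O(x^{p+1}),
\end{equation}
where $\mu_*=\alpha_1\cdots\alpha_p/p!>0$. We put $\eta_i=\mu_i/q_i$ for $1\le i\le p$.

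\begin{theorem}\label{thm_sharp}
Let $n\ge6$ and $k=2$. Suppose that $a_i=(\alpha_i,0)$ for $i<n$, with $0<\alpha_1<\dots<\alpha_{n-1}$, and that $a_n=(0,1)$. For any positive rates $q_i$, the single-change model has order at least $(n+5)/2$.
\end{theorem}

\begin{proof}
As is usual in proofs of non-hypoellipticity (see, for example, \cite{Ch}), we disprove an a priori estimate. The estimate would force a certain measure on a half-line to have very little mass near the origin. Brownian paths that follow a ridge of $\beta$ will supply more mass than it allows. Put $p=n-1$ and $\sigma_1=p/2+3=(n+5)/2$, and define
\[
F(t,x,\phi)=\sum_{i=1}^p\eta_ie^{-\alpha_ix-d_it}\phi_i,\qquad
v(t,x)=\sum_{i=1}^p\mu_ie^{-\alpha_ix-d_it}=e^{-\kappa t}\big(\beta(t,x)-1\big).
\]

\emph{Step 1: the ridge.} By \eqref{beta} and the heat equation, $\varsigma^{-p}\beta(\varsigma^2s,\varsigma z)$ is entire in $(\varsigma,s,z)$. At $\varsigma=0$ and $s=-1$ it equals $\mu_*\mathrm{He}_p(z)$, where $\mathrm{He}_p$ is the Hermite polynomial. This polynomial has $p$ simple real zeros, and hence a nondegenerate local maximum. The implicit function theorem continues the maximum to an analytic curve $z(\varsigma)$.

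For small $t<0$, set $x_*(t)=\sqrt{|t|}\,z(\sqrt{|t|})$ and $v_*(t)=v(t,x_*(t))$. Then $|x_*'(t)|\le C|t|^{-1/2}$, and for some $c_1>0$,
\begin{equation}\label{ridge}
0\le v_*(t)-v(t,x)\le C|t|^{p/2-1}(x-x_*(t))^2\qquad\text{if }|x-x_*(t)|\le c_1\sqrt{|t|}.
\end{equation}
Since $p>2$, we also have $v_*(t)\to-1$ and $v_*'(t)\to\kappa$ as $t\uparrow0$.

\emph{Step 2: the base point.} Let $G(t,x,\phi)=F(t,x,\phi)+\int_t^0v_*(s)\,ds$, and write $m_i=\eta_i\phi_i$. In the limit $t\uparrow0$, $x\to0$, the equations for a critical point of $G$ in $(t,x)$ and its Hessian are
\begin{equation}\label{crit}
\sum_im_id_i=1,\qquad\sum_im_i\alpha_i=0,\qquad
\begin{pmatrix}\sum m_id_i^2-\kappa&\sum m_i\alpha_id_i\\ \sum m_i\alpha_id_i&\sum m_i\alpha_i^2\end{pmatrix}.
\end{equation}
We want a solution with $(-1)^im_i>0$ for which the matrix is negative definite.

Start with $m_2=s/\alpha_2$, $m_3=-s/\alpha_3$ and all other $m_i=0$. Since $d_i/\alpha_i=\kappa/\alpha_i-\alpha_i/2$ is strictly decreasing in $i$, both equations hold for a suitable $s>0$. The lower right entry is $s(\alpha_2-\alpha_3)<0$.

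Next, for $1\le i\le5$, add $-M\prod_{1\le j\le5,\,j\ne i}(\alpha_i-\alpha_j)^{-1}$ to $m_i$. These increments have sign $(-1)^i$, annihilate cubic polynomials in $\alpha_i$, and have fourth moment $-M$. Their only effect on \eqref{crit} is to lower the upper left entry by $M/4$. For large $M$ the matrix is negative definite.

Finally, give $m_6,\dots,m_p$ small values of the right sign, and adjust $m_1,m_2$ to restore the two equations. This is possible because $(\alpha_1,d_1)$ and $(\alpha_2,d_2)$ are linearly independent. Define $\phi_i^*=m_i/\eta_i>0$ for $i\le p$, and $\phi_n^*=1$.

\emph{Step 3: the a priori estimate.} Let $U=\{\phi\in(0,\infty)^n:\phi_n<2\}$, and let $O\Subset U$ be a ball centered at $\phi^*$. Let $\mathcal X$ be the Banach space of bounded continuous real functions on $(0,\infty)^n$ that vanish on $U$. For $f\in\mathcal X$, put
\[
\calR f(\phi)=\E\int_0^\infty e^{-\rho t}f(\hat\Phi_t)\,dt .
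\]
By \eqref{gauge} and hypoellipticity, $\calR f/y$ is a smooth solution of $\calL u=ru$ in $U$.

For rational $\sigma\in(1,\sigma_1)$ and integers $M\ge1$, consider the set of $f$ such that $|\partial_{\phi_1}^N\calR f|\le M^{N+1}(N!)^\sigma$ on $O$ for all $N$. These sets are closed, convex and symmetric. If they do not cover $\mathcal X$, we obtain the solution required by Lemma \ref{realize}. Otherwise Baire's theorem gives a $\sigma\in(1,\sigma_1)$ such that
\begin{equation}\label{apriori}
\sup_O|\partial_{\phi_1}^N\calR f|\le C^{N+1}(N!)^\sigma\sup|f|\qquad\text{for all }N\text{ and }f .
\end{equation}
This estimate extends to complex $f$. We show that it is impossible. From now on, $c$ and $C$ do not depend on the parameters $\delta,\Lambda,N,K$ introduced below.

\emph{Step 4: oscillating solutions.} Let $\delta>0$ be small, $t_0=-\delta$ and $x_0=x_*(t_0)$. Take a continuous $\psi$ with values in $[0,1]$ that vanishes on $(0,2]$ and equals $1$ on $[3,\infty)$. For $\Lambda\in\R$, let
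\[
w_\Lambda=\calR\big(\psi(\phi_n)e^{i\Lambda F(t_0,x_0,\phi)}\big).
\]
We only evaluate this function at points with $\phi_n=1$. The process $\hat\Phi^n$ is independent of the other coordinates. Reversing time on $[0,t]$ in \eqref{hat}, we obtain
\[
w_\Lambda=\E\int_0^\infty\omega(t)e^{i\Lambda\Theta_t}\,dt,\qquad
\Theta_t=F(t_0-t,x_0+B_t,\phi)+\int_0^tv(t_0-s,x_0+B_s)\,ds .
\]
Here $B$ is one-dimensional and $\omega(t)=e^{-\rho t}\E\psi(\hat\Phi^n_t)$. Since $\hat\Phi^n$ dominates a geometric Brownian motion started at $1$,
\begin{equation}\label{omega}
\omega(t)\ge e^{-C/t},\qquad0<t\le1 .
\end{equation}

Let $\tau$ be the exit time of $(s,B_s)$ from $[0,R\delta)\times(-R\sqrt\delta,R\sqrt\delta)$. We fix $R$ so small that \eqref{ridge} applies at $(t_0-s,x_0+B_s)$ for $s\le\tau$. Put
\[
w^\circ_\Lambda=\E\int_0^\tau\omega(t)e^{i\Lambda\Theta_t}\,dt .
\]
By the strong Markov property,
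\[
w_\Lambda-w_\Lambda^\circ=\E\Big[e^{i\Lambda\int_0^\tau v(t_0-s,x_0+B_s)ds}H(\tau,B_\tau)\Big],\qquad|H|\le1/\rho .
\]
Brownian scaling turns the rectangle into $S_R$. Up to a function of $s$, the potential becomes $\Lambda\delta^{p/2+1}e^{\kappa\delta s}\beta^\delta(s,z)$, where
\[
\beta^\delta(s,z)=e^{\kappa\delta}\delta^{-p/2}\beta\big(-\delta(1+s),x_0+\sqrt\delta\,z\big).
\]
By Step 1, the $\beta^\delta$ form a continuous family of nonconstant caloric functions for $\delta\in[0,\delta_0]$. Proposition \ref{prop_line}, the subsequence argument at the start of Section \ref{sec_upper}, and \eqref{FK} therefore give
\begin{equation}\label{trunc}
|w_\Lambda-w_\Lambda^\circ|\le C\exp\big(-c(|\Lambda|\delta^{p/2+1})^{1/2}\big),
\end{equation}
uniformly in $\phi_1,\dots,\phi_p$.

\emph{Step 5: decay of $w_\Lambda^\circ$.} Let $\Lambda\ne0$ and $\xi_0=\Lambda\eta_1$. As a function of $\phi_1$, $w_\Lambda^\circ$ is a superposition, of total mass at most $1/\rho$, of waves $e^{i\xi\phi_1}$ with $\xi=\xi_0(1+O(\sqrt\delta))$. Define commuting operators
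\[
T_\pm f(\phi_1)=\tfrac12\big(f(\phi_1)\pm f(\phi_1+\pi/\xi_0)\big).
\]
Neither increases the supremum norm, and $T_+$ multiplies each of these waves by $O(\sqrt\delta)$.

The identity operator $(T_++T_-)^{2N}$ is a sum of $4^N$ products, each containing $T_+^N$ or $T_-^N$. For small $\delta$ we have $|T_+^Nw^\circ_\Lambda|\le C8^{-N}$. We estimate $T_-^Nw_\Lambda^\circ$ by \eqref{apriori} and \eqref{trunc}. For $\phi$ near $\phi^*$ and $N/|\Lambda|$ small, this gives
\[
|w^\circ_\Lambda|\le C4^N\Big(8^{-N}+(CN^\sigma/|\Lambda|)^N+e^{-c(|\Lambda|\delta^{p/2+1})^{1/2}}\Big).
\]
Take $N=\lfloor c'\min\{|\Lambda|^{1/\sigma},(|\Lambda|\delta^{p/2+1})^{1/2}\}\rfloor$ with $c'$ small. The right side is then at most $C2^{-N}$, so
\begin{equation}\label{fourier}
|w^\circ_\Lambda|\le Ce^{-c|\Lambda|^{1/\sigma}}+Ce^{-c(|\Lambda|\delta^{p/2+1})^{1/2}},\qquad\Lambda\in\R .
\end{equation}

\emph{Step 6: a measure on a half-line.} Let $K$ be a large constant, and put $T=\delta/K$, $t_1=t_0-T$ and $x_1=x_*(t_1)$. By adjusting the first two coordinates of $\phi^*$, we find points $\phi^\delta\to\phi^*$ for which $(t_1,x_1)$ is a critical point of $G(\cdot,\cdot,\phi^\delta)$. Take $\phi=\phi^\delta$ from now on. Then $\Theta_t$ equals a constant minus
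\[
J_t=G(t_1,x_1,\phi)-G(t_0-t,x_0+B_t,\phi)+\int_0^t\big[v_*(t_0-s)-v(t_0-s,x_0+B_s)\big]\,ds .
\]
For small $\delta$, Step 2 shows that the Hessian of $G$ is bounded and negative definite on $[t_0-R\delta,t_0]\times[x_0-R\sqrt\delta,x_0+R\sqrt\delta]$. This rectangle contains $(t_1,x_1)$ when $K$ is large. Together with \eqref{ridge}, this gives $J_t\ge0$ for $t\le\tau$. The positive measure
\[
\nu(\cdot)=\E\int_0^\tau\omega(t)1_{\{J_t\in\,\cdot\,\}}\,dt
\]
is thus carried by $[0,\infty)$, and its Fourier transform has modulus $|w_\Lambda^\circ(\phi^\delta)|$.

By \eqref{fourier}, the distribution function of $\nu$ is smooth, and its $N$th derivative is at most $(CN^\sigma)^N+(CN^2\delta^{-p/2-1})^N$. It vanishes on $(-\infty,0]$. Taylor's formula now gives
\begin{equation}\label{upper}
\nu([0,\varepsilon])\le(C\varepsilon N^{\sigma-1})^N+(C\varepsilon N\delta^{-p/2-1})^N,\qquad\varepsilon>0,\ N\ge1 .
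\end{equation}

\emph{Step 7: paths along the ridge.} Let $\varepsilon=C_1\delta^{p/2-1}T^3=C_1K^{-3}\delta^{p/2+2}$ and $\gamma(s)=x_*(t_0-s)-x_0$. For $t\in[T-\varepsilon,T]$, consider the event
\[
\Omega_t=\Big\{\max_{s\le t}|B_s-\gamma(s)|\le T,\ \ |B_t-\gamma(t)|\le\varepsilon\Big\}.
\]
Recall that $|\gamma'|\le C\delta^{-1/2}$. For large $K$ and small $\delta$, we therefore have $t<\tau$ on $\Omega_t$. On this event, the difference of the values of $G$ in $J_t$ is $O(\varepsilon^2/\delta)=o(\varepsilon)$. By \eqref{ridge}, the integral in $J_t$ is at most $C\delta^{p/2-1}T^3$. Hence $J_t\le\varepsilon$ on $\Omega_t$ for a suitable constant $C_1$.

Since $\int_0^T|\gamma'|^2\le C$, the Cameron--Martin inequality for symmetric sets and the eigenfunction expansion of Brownian motion killed at $\pm T$ give
\[
\mathbb P(\Omega_t)\ge c\,\mathbb P\Big(\max_{s\le t}|B_s|\le T,\ |B_t|\le\varepsilon\Big)\ge c\,\frac\varepsilon T\,e^{-\pi^2/(8T)}.
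\]
Integrate over $t\in[T-\varepsilon,T]$ and use \eqref{omega}. We find a constant $C_2$, independent of $K$, such that for all sufficiently small $\delta$,
\[
\nu([0,\varepsilon])\ge e^{-C_2K/\delta}.
\]

Now take $N=\lceil2C_2K/\delta\rceil$ in \eqref{upper}. The base of the second power is at most $CK^{-2}$, and we fix $K$ so that this is below $1/e$. The base of the first power is $O(\delta^{\sigma_1-\sigma})$, which tends to $0$. Hence $\nu([0,\varepsilon])\le2e^{-2C_2K/\delta}$ for small $\delta$. This contradiction disproves \eqref{apriori}.
\end{proof}

\begin{remark}\label{brackets}
Give $D_l$ weight $1$ and $Y$ weight $2$. In the model of Theorem \ref{thm_sharp}, the first $p$ components of a bracket of weighted length $w\ge3$ are $q_iP(\alpha_i)$, where $P(0)=0$ and $\deg P\le w-2$. The covector $(\eta_1,\dots,\eta_p,0)$ annihilates these brackets when $w<p+2$. By \eqref{crit}, it also annihilates $D_1$, $D_2$ and $Y$ at $\phi^*$. Thus weighted length at least $n+1$ is needed, which is about twice the optimal Gevrey order. For $k=1$, positive $a_i$ and $n\ge5$, the same computation with $p=n$ shows that length at least $n+2$ is needed, while the optimal order is $2$.
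\end{remark}

\subsection{Models with two changes}

Suppose that the disorder is followed by a second jump to a terminal state. Suitable rates for this jump cancel the term $\alpha_i^2/2$ in $d_i$. The heat equation then disappears, and a degenerate critical point can persist.

\begin{theorem}\label{thm_transient}
Let $n=p+1\ge3$ be odd and $0<\alpha_1<\dots<\alpha_p$. For $1\le i\le p$, let
\[
a_i=\alpha_ie_1,\qquad q_{0i}=q_i>0,\qquad q_{in}=M-\tfrac12\alpha_i^2,
\]
where $M>\max\{\alpha_p^2/2,\sum_{i\le p}q_i\}$. Let all other off-diagonal rates vanish.
\begin{enumerate}
\item If $k=1$ and $a_n>2\alpha_p$, the model has order at least $(n+1)/2$.
\item If $k=2$ and $a_n=e_2$, the model has order at least $n+1$.
\end{enumerate}
Both models satisfy the hypotheses of \cite[Theorem 4.8]{BW}.
\end{theorem}

\begin{proof}
Every state other than $0$ has an incoming transition. The drift increments $a_i$ and $a_n-a_i$ of the transitions are all distinct. Thus \cite[Theorem 4.8]{BW} gives H\"ormander's condition.

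For $i\le p$ we have $Y\phi_i=q_i+d\phi_i$, where $d=\sum_{j\le p}q_j-M<0$. Let $F(x,\phi)=\sum_{i\le p}\eta_ie^{-\alpha_ix}\phi_i$ and $m_i=\eta_i\phi_i$. The choice $m_1=-1/\alpha_1$, $m_2=1/\alpha_2$, with all other $m_i=0$, gives
\[
\sum m_i<0,\qquad\sum m_i\alpha_i=0,\qquad\sum m_i\alpha_i^2>0 .
\]
Perturbing and rescaling it, we find $\phi^*\in(0,\infty)^n$ such that $F=1/d$, $\partial_xF=0$ and $\partial_x^2F>0$ at $(0,\phi^*)$. The coordinate $\phi_n^*$ is still free.

Near $\phi^*$, define $\Xi(\phi)$ by $\partial_xF(\Xi,\phi)=0$ and $\Xi(\phi^*)=0$, and put $\Psi=F(\Xi,\phi)-1/d$. The flow of $D_1$ translates $F$ in $x$, so $D_1\Xi=1$ and $D_1\Psi=0$. When $k=2$, the field $D_2$ annihilates both functions. Moreover, $Y\Psi=d\,\Psi+\beta(0,\Xi)$. As $p$ is even, \eqref{beta} gives
\[
0\le Y\Psi-d\,\Psi\le C\,\Xi^p
\]
on a small neighborhood $U$ of $\phi^*$, chosen as in Bony's theorem. Hence $e^{|d|t}\Psi(\Phi_t)$ is nondecreasing until $\tau_U$. The function \eqref{barrier} vanishes on $\{\Psi\ge0\}$, so all its derivatives vanish at $\phi^*$.

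Start from $\phi^\varepsilon=(1+|d|\varepsilon)\phi^*$, where $\Xi=0$ and $\Psi=-\varepsilon$. Until $\tau_U$, the process $\Xi(\Phi_t)$ equals $\tilde W^1_t$ plus the integral of a bounded drift. Suppose that $\tau_U\le T\le1$ and that $|\Xi|\le\ell$ until $\tau_U$. If $\varepsilon=C_1T\ell^p$ with $C_1$ large, then $\Psi^-(\Phi_{\tau_U})\ge c\varepsilon$.

In case 1, the function $\Upsilon=\log\phi_n-a_n\Xi$ satisfies $D_1\Upsilon=0$. Its derivative $Y\Upsilon$ equals $\sum_iq_{in}\phi_i/\phi_n$ plus a function that does not depend on $\phi_n$. Choose $\phi_n^*$ and then $U$ so small that, on $U$, we have $Y\Upsilon\ge1$ and the oscillation of $\Upsilon$ is less than $1$. Then $\tau_U\le1$, and we take $T=1$. By Girsanov's theorem, the Cauchy--Schwarz inequality and the Brownian small-ball estimate, $|\Xi|\le\ell$ until $\tau_U$ with probability at least $e^{-C/\ell^2}$. Hence $u(\phi^\varepsilon)\ge\exp(-C\varepsilon^{-2/p})$, and \eqref{flat} forces $\sigma\ge1+p/2$.

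In case 2, consider the event $\{\max_{t\le T}|\tilde W^1_t|\le T,\ \tilde W_T^2\ge C'\}$, where $C'$ is a large constant. It has probability at least $e^{-C/T}$. On it, $\tau_U\le T$, and we may take $\ell=CT$. Hence $u(\phi^\varepsilon)\ge\exp(-C\varepsilon^{-1/(p+1)})$, and \eqref{flat} forces $\sigma\ge p+2$.

In both cases Lemma \ref{realize} completes the proof.
\end{proof}

\section{Examples}\label{sec_ex}

\begin{example}(A change of unknown size)\\
Let $k=1$ in the single-change model, and let $\eta$ be the time of the change. Minimizing the Bayes risk $\mathbb P(\tau<\eta)+c\,\E(\tau-\eta)^+$ corresponds to $r=0$, $g=-\pi_0$ and $h=-c(1-\pi_0)$ in \eqref{value}. The function $V$ is bounded and convex, hence continuous in the interior. Theorem \ref{thm_line} gives $V\in G^2(\C)$ for any finite number of possible post-change drifts. Our lower bounds use specially constructed payoffs, and they do not decide whether this particular value function is analytic.
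\end{example}

\begin{example}(A change in $K$ of $N$ coordinates)\\
In the problem of \cite{EMP}, see also \cite[Example 6.2]{BW}, an unknown set $S$ of $K$ among $N$ coordinates acquires a fixed nonzero drift. Thus $n=\binom NK$. The monomial $\prod_{l\in S}x_l$ vanishes at the origin and at every post-change drift except the one indexed by $S$. Hence $m_0\le K$. For a constant discount rate and an analytic running payoff, Theorem \ref{thm_general} gives $V\in G^{K+2}(\C)$, whatever the value of $N$.
\end{example}

\end{document}
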